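# The Strength of the Teacher in Learning via Queries

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An inductive inference machine reads the values of a recursive function and tries to settle on a program for it [5]. Gasarch and Smith [12], adapting a paradigm of Angluin [2], let the machine put first order questions about the function to a teacher. Such a machine learns more than a passive one, and how much more depends on the language of its questions. Their teacher answers correctly at whatever computational cost. They observe that it may have to be nonrecursive, and they ask which oracle is needed to answer the questions of a given language about a given function.

We ask a related question about learning itself. Fix a class of functions and a query language. Hand the teacher a program for the function, and let the learner choose its questions so as to spare the teacher. How much computing power must the teacher have for the lesson to succeed?

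The teacher has two possible advantages over the learner: the program and an oracle. We show that, for learning in the limit, the program is worth nothing. A teacher with oracle $A$ can teach only what a passive machine with oracle $A$ can learn. In particular, a mechanical teacher adds nothing to passive inference, in any language.

One might expect richer languages to need stronger teachers. The opposite happens. With plus and times, the halting set suffices to teach everything. With plus and less than, or with no auxiliary symbols at all, there is a learnable class for which every teacher of every successful learner computes true arithmetic. For sets and the second order theory of one successor, the exact requirement is $\emptyset''$.

Learners with oracles were studied in [1,8,10,19], and Stephan [21] combined them with queries. There the oracle belongs to the learner, and the teacher, if any, is unrestricted. The computable teachers of [4] select data instead of answering questions. The closest precedent for our first result is due to Hoyrup and Rojas [13] (see also [6]). They showed that a program tells an algorithm no more than the function does together with a bound on its least program. We use their device of splicing programs, but replace the recursion theorem by an argument that tolerates an oracle. Like the proofs in [9,11,12,21], our lower bounds use functions whose theories are under control. The new difficulty is to keep that control while single questions become arithmetically as hard as we please.

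## II. Technical Summary

Let $\mathcal R$ be the set of recursive functions. $EX$ is the collection of subsets of $\mathcal R$ that some passive machine learns in the limit. $EX_c$ allows only $c$ mind changes, and $EX^A$ gives the machine the oracle $A$.

As in [12], every query language has connectives, quantifiers, equality, numerals, and a symbol $\mathcal F$ for the function being learned. A language is named by its further symbols, which denote recursive operations or relations. Thus $[\,]$ is the base language and $[+,<]$ is Presburger arithmetic with $\mathcal F$. The language $[2^{\rm nd},S,<]$ has successor, order and set quantifiers.

A *query inference machine* (QIM) $M$ computes, from each finite string of answers, a guess and its next question. A machine that has finished asks trivial questions forever. Let $\mathrm{ans}_M(f)\in\{0,1\}^\omega$ be the sequence of truthful answers that $M$ receives about $f$. We say $M$ *learns* $f$ if its guesses along $\mathrm{ans}_M(f)$ converge to a program for $f$. $QEX[L]$ is the collection of classes learned by QIMs that use $L$.

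An *$A$-teacher for $M$ on* $\mathcal S\subseteq\mathcal R$ is a partial $A$-recursive function $T$ such that
$$T(e,m)=\mathrm{ans}_M(\varphi_e)(m)\quad\text{for all } m \text{ and all } e \text{ with }\varphi_e\in\mathcal S .$$
The teacher is responsible only for members of $\mathcal S$ and for questions that are actually asked. It must accept any program for the function, since a specially chosen one could carry answers in its padding.

We put $\mathcal S\in QEX[L;A]$ if some QIM using $L$ learns $\mathcal S$ and has an $A$-teacher on $\mathcal S$. Questions "$\mathcal F(x)=y$?" need no oracle, so
$$EX\subseteq QEX[L;A]\subseteq QEX[L].$$
Call $A$ *useless* for $L$ if the first inclusion is an equality, and *sufficient* for $L$ if the second is. Let $K$ be the halting set and $\emptyset^{(\omega)}=\{\langle n,y\rangle : y\in\emptyset^{(n)}\}$. A set $A$ is *high* if $\emptyset''\le_T A'$.

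Our first results hold for every language.

1. $QEX[L;A]\subseteq EX^A$ for every $A$.
2. $A$ is useless for $L$ iff $A\le_T G\le_T K$ for some 1-generic set $G$.
3. A recursive teacher can nevertheless save unboundedly many mind changes.

The next group determines the sufficient teachers.

4. For arithmetical $A$, $QEX[+,\times;A]=EX^A$. Such an $A$ is sufficient iff it is high.
5. For classes of sets, $A$ is sufficient for $[S,<]$, or for $[2^{\rm nd},S,<]$, iff $\emptyset''\le_T A$.
6. Suppose the symbols of $L$ are definable in Presburger arithmetic, as in $[\,]$, $[S,<]$ and $[+,<]$. Then $A$ is sufficient for $L$ iff $\emptyset^{(\omega)}\le_T A$.

The last of these follows from our main theorem, which prescribes the teachers of a class exactly.

7. If $K\le_T X\le_m\emptyset^{(\omega)}$, then there is a class $\mathcal S$ such that, for every $L$ as in 6 and every $A$, $\mathcal S\in QEX[L;A]$ iff $X\le_T A$.

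## III. Definitions and technical lemmas

Recursion theoretic notation follows [20]. Sets are identified with their characteristic sequences.

A *coder* is a one-one recursive operator $\Theta$ that maps every $Y\subseteq\mathbb N$ to a total function. By compactness, $Y$ can be computed from $\Theta(Y)$. Also by compactness, if $f$ is not in the range of $\Theta$, this can be discovered from a finite part of $f$. The same holds for the image under $\Theta$ of the sets of even numbers. Define
$$FIN(\Theta)=\{\Theta(Y): Y\text{ is finite}\},$$
$$SD(\Theta)=\{\Theta(Y): Y\subseteq 2\mathbb N \text{ is infinite and } (\min Y)/2 \text{ is a program for }\Theta(Y)\}.$$
Both classes are in $EX$, uniformly in $\Theta$. The first lemma is a form of the non-union theorem of [5].

LEMMA 1. $FIN(\Theta)\cup SD(\Theta)\notin EX$.

*Proof:* Suppose $M$ learns $FIN(\Theta)$. For a string $\eta$, let $M(\eta)$ be its last guess on the initial part of the function that $\Theta$ computes from $\eta$ in $|\eta|$ steps. Given $e$, let $\eta_0=0^{2e}1$. Search for an extension $\eta_{k+1}$ of $\eta_k$ that adds only even elements, adds at least one, and has $M(\eta_{k+1})\ne M(\eta_k)$. The search succeeds, because two different finite sets of this kind lead to different final guesses. Let $Y_e=\bigcup_k\eta_k$. By the recursion theorem, $\varphi_e=\Theta(Y_e)$ for some $e$. This function is in $SD(\Theta)$, and $M$ diverges on it. ☒

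The next lemma is the familiar evaluation of a formula on a tree. Let $\beta(x_1)$ be $Q_2x_2\cdots Q_qx_q\,\delta(x_1,\dots,x_q)$, where $\delta$ is a relation on $\mathbb N$. Let $U$ be the disjoint union of $\mathbb N^1,\dots,\mathbb N^q$ and $\mathbb N^q\times\{*\}$, and let $a$ map $U$ one-one into the positive integers. A function $f$ *displays* $\beta$ along $a$ if

- $f(a(x_1))=a(x_1)$, and $f(a(x_1,\dots,x_j))=a(x_1,\dots,x_{j-1})$ for $1<j\le q$;
- $f(a(\vec x,*))$ is $a(\vec x)$ if $\delta(\vec x)$ holds, and is $0$ otherwise;
- $f$ maps no positive number outside $a(U)$ into $a(U)$.

LEMMA 2. There is a formula $\beta^*(z)$ of the base language, computable from the quantifier prefix, such that if $f$ displays $\beta$ along $a$, then $f\models\beta^*(a(x))$ iff $\beta(x)$.

*Proof:* Call $z'$ a child of $z$ if $\mathcal F(z')=z$, $z'\ne z$ and $z'\ne0$. Let $\beta^*(z_1)$ say: for $Q_2$ child $z_2$ of $z_1$, ..., for $Q_q$ child $z_q$ of $z_{q-1}$, the number $z_q$ has a child. ☒

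Both lower bounds rest on one argument, which we now isolate. For $\eta\in\{0,1\}^\ell$ and $c\in\mathbb N\cup\{\infty\}$, a set $Y$ has *type* $(\eta,c)$ if it extends $\eta$ and has exactly $c$ elements $\ge\ell$. Let $\|\eta\|$ be the number of 1's in $\eta$.

An *$(L_0,L)$-encoding* of a set $X$ consists of the following. The index $n$ ranges over $\mathbb N$ or over $\{0\}$.

(a) Coders $\Theta_n$, uniform in $n$, with $\Theta_n(Y)(0)=n$.

(b) Sentences $\chi_{n,k}$ of $L_0$, computable from $n$ and $k\ge1$, such that $\Theta_n(Y)\models\chi_{n,k}$ iff $|Y|\ge k$.

(c) An algorithm that, given $n$ and a finite set $\Psi$ of $L$-sentences, computes a length $\ell$. Given also $\eta\in\{0,1\}^\ell$ and $c$, it computes a truth assignment $v_{\eta,c}$ to $\Psi$. This assignment is correct for $\Theta_n(Y)$ whenever $Y$ has type $(\eta,c)$.

(d) A recursive function $n(x)$ and an algorithm with the following behavior. It is given $x$, data $\Psi,\eta$ as in (c) for $n=n(x)$, and $c_0<c_1$ in $\mathbb N\cup\{\infty\}$. It outputs a program for a total function $h$ with $h(0)=n$ such that, for $c=c_{X(x)}$:

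- $v_{\eta,c}$ is correct for $h$;
- $h\models\chi_{n,k}$ iff $\|\eta\|+c\ge k$;
- if $c=\infty$, then $h\ne\Theta_n(Y)$ for all $Y\subseteq2\mathbb N$.

LEMMA 3. If $K\le_TX$ and $X$ has an $(L_0,L)$-encoding, then there is a class $\mathcal S\in QEX[L_0;X]$ such that $\mathcal S\in QEX[L;A]$ implies $X\le_TA$.

*Proof:* Let $H$ consist of the members of the classes $FIN(\Theta_n)$ and all the functions $h$ from (d). It is an effectively listed class of total functions. Put $\mathcal S=H\cup\bigcup_nSD(\Theta_n)$.

*The learner.* It reads the values of $f$, sets $n=f(0)$, and meanwhile asks $\chi_{n,1},\chi_{n,2},\dots$. It tries to decode $Y$ from $f$ and guesses $(\min Y)/2$. If some $\chi_{n,k}$ is denied, or if it discovers that $f$ is not $\Theta_n(Y)$ for any $Y\subseteq2\mathbb N$, it switches to identification by enumeration of $H$. For $f\in\mathcal S$, the switch happens exactly when $f\notin SD(\Theta_n)$, and then $f\in H$. So $\mathcal S$ is learned.

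*The teacher.* Given $e$ with $\varphi_e\in\mathcal S$, use $K$ to decide whether $\varphi_e$ is in the range of $\Theta_n$. If so, compute a program for $Y$ and use $K$ to decide whether $|Y|\ge k$. If not, use $K$ to find inputs to (d) for which $h=\varphi_e$. Then $X$ yields $c$, and with it the answer to each $\chi_{n,k}$.

*The lower bound.* Let $M$ learn $\mathcal S$ using $L$, and let $T$ be an $A$-teacher for it. Fix $x$ and put $n=n(x)$. A *fork* consists of $\Psi,\eta$, values $c_0<c_1$, and an answer string $b$, such that:

- the first $|b|+1$ questions of $M$ along $b$ belong to $\Psi$;
- $v_{\eta,c_0}$ and $v_{\eta,c_1}$ both answer the first $|b|$ of them as $b$ does;
- they answer the last one differently.

Suppose there is no fork. We compute $\mathrm{ans}_M(\Theta_n(Y))$ from $Y$. Having found the first $m$ answers, let $\Psi$ be the set of the first $m+1$ questions. Obtain $\ell$ from (c), and let $(\eta,c)$ be the type of $Y$ with $|\eta|=\ell$. We know $\eta$ but not $c$. However $v_{\eta,0}=v_{\eta,c}$, since otherwise the first question on which they differ gives a fork. So $v_{\eta,0}$ supplies the next answer. A passive machine can therefore simulate $M$ on $FIN(\Theta_n)\cup SD(\Theta_n)$, contrary to Lemma 1.

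Hence a fork exists, and since being a fork is decidable, we can find one. Let $e$ be the program that (d) produces for it. Then $\varphi_e\in\mathcal S$, the sequence $\mathrm{ans}_M(\varphi_e)$ begins with $b$, and $T(e,|b|)$ reveals $X(x)$. ☒

## IV. Comparison with passive inference

The results of this section hold for every query language $L$.

THEOREM 4. $QEX[L;A]\subseteq EX^A$ for every set $A$.

*Proof:* If $K\le_TA$ then $\mathcal R\in EX^A$, so assume $K\not\le_TA$. Let $M$ learn $\mathcal S$ with the $A$-teacher $T$. Let $p(i,j,x)$ be a program that, on input $y$, runs $\varphi_j(y)$ if $x\notin K_y$ and runs $\varphi_i(y)$ otherwise.

Fix $f\in\mathcal S$. Say that $i$ *certifies* the bit $v$ at $m$ if there are $j,x,t$ such that
$$x\in K_t,\qquad \varphi_j(y)=f(y)\text{ for all }y<t,\qquad T(p(i,j,x),m)=v .$$
This relation is r.e. in $f\oplus A$, uniformly. It has two properties.

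First, every $i$ certifies the true answer $v=\mathrm{ans}_M(f)(m)$. Let $j$ be a program for $f$. For $x\notin K$ the program $p(i,j,x)$ computes $f$. So the $A$-r.e. set $\{x:T(p(i,j,x),m)=v\}$ contains the complement of $K$. That complement is not $A$-r.e., so the set also contains an element of $K$.

Second, if $\varphi_i=f$, then $i$ certifies only the true answer. Indeed, the program $p(i,j,x)$ in any certificate then computes $f$.

Let $g_k(m)$ be the first bit found that is certified at $m$ by all $i\le k$. Each $g_k$ is total, and the $g_k$ are uniformly recursive in $f\oplus A$. If $k$ is at least the least program for $f$, then $g_k=\mathrm{ans}_M(f)$.

At stage $s$ the passive machine takes the least $k\le s$ such that $g_k,\dots,g_s$ agree on their first $s$ values. It gives those values to $M$ and copies the latest guess. The chosen $k$ is nondecreasing and bounded. Its limit satisfies $g_k=g_{k'}$ for all $k'\ge k$, so $g_k=\mathrm{ans}_M(f)$. Hence $f$ is learned. ☒

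Adleman and Blum [1] proved that $\mathcal R\in EX^A$ iff $A$ is high.

COROLLARY 5. $QEX[L;\emptyset]=EX$. If $\mathcal R\in QEX[L;A]$, then $A$ is high.

By Gasarch and Pleszkoch [10] and Slaman and Solovay [19], $EX^A=EX$ iff $A\le_TG\le_TK$ for some 1-generic $G$. A teacher can pass on its oracle only through true statements about the function. Even so, no further oracles become useless.

THEOREM 6. $A$ is useless for $L$ iff $EX^A=EX$.

*Proof:* One direction follows from Theorem 4. For the other, let $\mathcal S\in EX^A-EX$. It is enough to treat the base language.

*Case 1.* $A$ is arithmetical. Define it by a formula $\beta$ with recursive matrix, and take a recursive $a$ whose range is the odd numbers. For $f\in\mathcal S$, let $f^+$ display $\beta$ along $a$ and satisfy $f^+(2y)=2f(y)$. A QIM can read $f$ from $f^+$, and by Lemma 2 it can ask whether $x\in A$. An $A$-teacher can answer these questions. So $\{f^+:f\in\mathcal S\}\in QEX[L;A]-EX$.

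*Case 2.* $A$ is not arithmetical. Define coders by $\Theta_x(Y)(0)=x$ and $\Theta_x(Y)(t+1)=|Y\cap[0,t)|$. The function $\Theta_x(Y)$ is onto iff $Y$ is infinite. Let
$$\mathcal S'=\bigcup_{x\in A}FIN(\Theta_x)\ \cup\ \bigcup_{x\notin A}SD(\Theta_x).$$
A QIM learns $\mathcal S'$ by asking whether $\mathcal F$ is onto and then reading data. The teacher says yes iff $f(0)\notin A$. Suppose a passive machine learned $\mathcal S'$. By Lemma 1, $x\in A$ would hold iff that machine learns $FIN(\Theta_x)$. This would make $A$ arithmetical. ☒

Theorem 4 fails if mind changes are counted. The example uses incompressibility, as do related examples in [6,13].

PROPOSITION 7. Some class is learned with no mind changes from a recursive teacher, using existential questions in the base language, but lies in no $EX_c$.

*Proof:* Let $\mathcal S$ consist of the nonempty finite sets $D$ that have no program below $\max D$. The QIM asks, for $m=0,1,\dots$, whether $D$ has an element other than $0,\dots,m$. After the first denial it reads $D$ and guesses once. Given a program $e$, the teacher finds all of $D$ by running $e$ on $0,\dots,e$.

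A string of length $m$ is extended by $2^{k-m}$ sets with maximum $k\ge m$. At most $k$ of them have a program below $k$. So every string extends to two different members of $\mathcal S$. A passive learner for $\mathcal S$ can therefore be forced to change its mind any number of times. ☒

## V. Answering questions that use plus and times

PROPOSITION 8. If $A$ is arithmetical, then $QEX[+,\times;A]=EX^A$. Such an $A$ is sufficient for $[+,\times]$ iff it is high.

*Proof:* The statement "$x\in A$" is a sentence of $[+,\times]$, and an $A$-teacher can answer it. So a QIM can simulate any passive machine with oracle $A$. Theorem 4 gives the other inclusion. The second claim follows from [1], since $\mathcal R\in QEX[+,\times]$ [12]. ☒

## VI. Answering questions about sets that use successor and less than

Here the functions are 0-1 valued, and questions are sentences of $S1S$ about an infinite word. We use three standard facts.

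- For a finite set $\Psi$ of such sentences one can compute a finite monoid $J$ and a homomorphism $\mu:\{0,1\}^*\to J$ with the following property [7]. If $u_i,u_i'$ are nonempty and $\mu(u_i)=\mu(u_i')$ for all $i$, then $u_0u_1\cdots$ and $u_0'u_1'\cdots$ agree on $\Psi$.
- Truth in a given ultimately periodic word is decidable [7].
- Every sentence is effectively equivalent to a deterministic automaton whose verdict depends only on the set of states visited infinitely often [15].

The use of factorial exponents to control $\mu$ is classical; see for example [14].

THEOREM 9. Let $X$ be a $\Sigma_2$ set with $K\le_TX$. There is a class $\mathcal S$ of recursive sets such that, for $L=[S,<]$ and for $L=[2^{\rm nd},S,<]$, $\mathcal S\in QEX[L;A]$ iff $X\le_TA$.

*Proof:* By Lemma 3 it suffices to give an $([S,<],[2^{\rm nd},S,<])$-encoding of $X$ by 0-1 valued functions. Only $n=0$ is used. For $u\ge1$ and $k<u$ define
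$$m_k=1\,0^{(k+1)!}\,1,\qquad B_{u,u}=0^{u!},\qquad B_{u,k}=(B_{u,k+1}\,m_k\,B_{u,k+1})^{u!}.$$
For a sequence $\gamma$ with $\gamma_u<u$, let $w(\gamma)=B_{1,\gamma_1}B_{2,\gamma_2}\cdots$. Put $\Theta_0(Y)=w(\gamma)$, where $\gamma_u=|Y\cap[0,u-1)|$.

(a) Every $B_{u,k}$ begins with 0, and $B_{u,k'}1$ is a prefix of $B_{u,k}$ when $k<k'$. So $w(\gamma)$ determines $\gamma$, and $\Theta_0$ is a coder.

(b) The runs of 0's between consecutive markers have lengths tending to infinity. Hence $m_{k-1}$ occurs only finitely often in $w(\gamma)$ iff $\liminf\gamma\ge k$. Let $\chi_{0,k}$ say that it occurs only finitely often.

(c) Given $\Psi$, take $J,\mu$ as above and let $\ell=|J|$. For $g\in J$ and $u\ge\ell$, the element $g^{u!}$ is the unique idempotent power of $g$, which we write $g^\pi$. Put
$$z=\mu(0)^\pi,\quad m=\mu(1)z\mu(1),\quad e_\ell=(zmz)^\pi,\quad e_k=(e_{k+1}\mu(m_k)e_{k+1})^\pi\ \ (k<\ell).$$
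For $k\ge\ell$ we have $\mu(m_k)=m$. Since $e_\ell z=ze_\ell=e_\ell$, the element $e_\ell me_\ell$ is a power of $zmz$, so $(e_\ell me_\ell)^\pi=e_\ell$. Downward induction on $k$ now gives
$$\mu(B_{u,k})=e_{\min(k,\ell)}\qquad(u>\ell,\ k<u).$$
Also $e_je_k=e_ke_j=e_j$ for $j\le k$.

Fix $\eta\in\{0,1\}^\ell$ and let $d=\|\eta\|$. Say that $\gamma$ *follows* $\eta$ if $\gamma_1,\dots,\gamma_{\ell+1}$ have the values used by $\Theta_0$ for sets extending $\eta$, and $\gamma_u\ge\gamma_{\ell+1}=d$ for all later $u$. For such $\gamma$ let $\lambda=\min(\ell,\liminf\gamma)$. The factors of $w(\gamma)$ after the $\ell$th can be grouped so that the groups have images $e_d,e_\lambda,e_\lambda,\dots$. Hence $w(\gamma)$ agrees on $\Psi$ with
$$B_{1,\gamma_1}\cdots B_{\ell+1,\gamma_{\ell+1}}(B_{\ell+1,\lambda})^\omega .$$
Let $v_{\eta,c}$ be the truth values in this word for $\lambda=\min(\ell,d+c)$.

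(d) From $x$ find an r.e. set that is finite iff $x\in X$. Let $\gamma$ begin as $\eta$ requires. For $u>\ell+1$, let $\gamma_u=\min(u-1,d+c_0)$ if the r.e. set gains an element at stage $u$, and $\gamma_u=\min(u-1,d+c_1)$ otherwise. Then $\gamma$ follows $\eta$ and $\liminf\gamma=d+c_{X(x)}$. Put $h=w(\gamma)$. If $c_{X(x)}=\infty$, then $\gamma_u=u-1$ for large $u$, which never happens for a set of even numbers. ☒

COROLLARY 10. For classes of sets, $A$ is sufficient for $[S,<]$, or for $[2^{\rm nd},S,<]$, iff $\emptyset''\le_TA$.

*Proof:* Given a program for a set, $\emptyset''$ finds the states that a deterministic automaton visits infinitely often on it. For the converse take $X=\emptyset''$ in Theorem 9. ☒

## VII. Answering questions that use plus and less than

We must now build a recursive structure in which a given $\emptyset^{(n)}$-recursive set is definable. We apply the limit lemma $n$ times, keeping the approximations on a stack as in the method of true stages (see [16,20]). But a learner who can use $<$ sees the discarded approximations, and might read the halting set from their pattern. We therefore surround them with decoys, so that they have no effect on sentences of a given quantifier rank.

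An *$n$-structure* has a linear order $\le_0$, binary relations $\le_1,\dots,\le_n$ contained in $\le_0$, and a unary predicate $P$. A 0-structure is a word over $\{0,1\}$. Structures that are finite or of order type $\omega$ are identified with initial segments of $\mathbb N$. If $\sigma$ is an initial segment of $W$, then $W-\sigma$ is the rest of $W$. A number $t$ also denotes the segment formed by the first $t$ points.

Write $W\equiv_rW'$ *over* $\sigma$ if Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game that starts from the identity map on the common part $\sigma$. This relation is transitive, and it is decidable for finite structures. In an *interpretation*, the universe may be a finite disjoint union of definable sets of tuples.

An $(n+1)$-structure is a *forest* if:

- $\le_1$ is a partial order, the ancestor relation, in which the ancestors of each node form a chain;
- the descendants of each node form a $\le_0$-interval that begins with the node;
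- $\le_2,\dots,\le_{n+1}$ are contained in $\le_1$.

Each branch is then an $n$-structure under $\le_1,\dots,\le_{n+1},P$. *Siblings* are nodes with the same proper ancestors. A *block* is a $\le_0$-interval, closed under descendants, whose nodes all have the same ancestors outside it. These ancestors form its *stem*.

We often use *replacement*. Take disjoint blocks, none meeting the stem of another, and replace each by a block that is $\equiv_r$ to it over its stem. The new forest is $\equiv_r$ to the old one over all untouched nodes, since Duplicator can play in each block separately.

For a linear order $I$ we define forests $G_k(I)$ whose nodes carry labels from $I$. The forest $G_0(I)$ is empty. The forest $G_{k+1}(I)$ has a branch, its *spine*, with one node labeled $w$ for each $w\in I$. Immediately left of the subtree of the spine node $w$, and again immediately right of it, there is a copy of $G_k(I_{\ge w})$. The stem of both copies is the set of spine nodes with labels below $w$. If $I$ has a least element $v$, then
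$$G_{k+1}(I)=G_k(I)\cdot v[G_{k+1}(I_{>v})]\cdot G_k(I).\tag{1}$$
Here the dot places forests side by side, and $v[G]$ is a root labeled $v$ whose proper descendants form $G$.

LEMMA 11. If $k,k'\ge2r$, then Duplicator wins the $r$-round game on $G_k(I)$ and $G_{k'}(I)$ while preserving labels.

*Proof:* The case $r=0$ is trivial. Assume the claim for $r$ and all $I$. Put $N=2r$ and let $k,k'\ge N+2$. "Equivalent" will refer to the label preserving $r$-round game.

For a label $v$, write $G$ for any $G_j(I_{\ge v})$ with $j\ge N$, and $\tau$ for any $v[G_j(I_{>v})]$ with $j\ge N$. All $G$'s are equivalent, and so are all $\tau$'s. By (1), $G\tau G$ is equivalent to $G$.

Call a node *outer* if it lies on the spine of one of the nested copies of $G_j$ with $j>N$. The subtrees of the left siblings of an outer node form a block $(G\tau)^aG$. Those of its right siblings form a block $G(\tau G)^b$. Both blocks are equivalent to $G$.

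By symmetry, let Spoiler open with a node $x$ of $G_k(I)$.

*Case 1.* $x$ is outer, with label $v$. Duplicator picks the spine node of $G_{k'}(I)$ labeled $v$. In both forests all ancestors of the chosen node are outer, and its proper descendants form a $G_j(I_{>v})$ with $j>N$. This block and the sibling blocks contain every node off the path. Replacement wins the remaining $r$ rounds.

*Case 2.* $x$ lies in a copy $\Gamma$ of $G_N(I_{\ge w})$. The stem of $\Gamma$ consists of outer nodes. The nodes above the whole stem form a block $(G\tau)^a\,\Gamma\,(\tau G)^b$ with $a+b\ge1$. Up to equivalence over $\Gamma$, it matters only which of $a,b$ are positive. All three possibilities occur in $G_{k'}(I)$: start at the spine node $w$ and pass $k'-N\ge2$ times to a left or right copy at label $w$. Duplicator picks the node corresponding to $x$ in a copy of the right kind, and replacement again applies. ☒

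Let $\sigma$ be an initial segment of an $n$-structure $W$. We regard $G_k(W-\sigma)$ as a block with stem $\sigma$, each point of $\sigma$ being its own label. Put $x\le_{i+1}y$ iff $x$ is an ancestor of $y$ and their labels are related by $\le_i$. The predicate $P$ is read from the labels. For an initial segment $C\supseteq\sigma$ of $W$, let $C^*$ consist of $\sigma$, the spine nodes with labels in $C$, and all nodes that precede one of these. Put $r^+=(2r+1)r$.

LEMMA 12.

i. If $W\equiv_{r^+}W'$ over $\sigma$ and $k,k'\ge2r$, then $G_k(W-\sigma)\equiv_rG_{k'}(W'-\sigma)$ over $\sigma$.

ii. If $(W,C)\equiv_{r^+}(W',C')$ over $\sigma$, then $(G_{2r+1}(W-\sigma),C^*)\equiv_r(G_{2r+1}(W'-\sigma),C'^*)$ over $\sigma$.

iii. $(G_k(W-\sigma),C^*)$, with its stem, is interpretable in $(W,C,\sigma)$, effectively in $k$ and $n$.

*Proof:* A node of $G_k(W-\sigma)$ is specified by a string of $p<k$ directions (left or right) and labels $w_1\le_0\dots\le_0w_p\le_0w$. The $w_i$ say where the nested copies are entered, and $w$ is the label of the node. All atomic relations, including membership in $C^*$, depend only on the direction strings and the atomic relations among the labels. This gives iii. It also translates one move in the forest into $k$ moves in $W$, which gives ii, and gives i for $k=k'=2r$. Lemma 11 extends i to all $k,k'\ge2r$. ☒

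A *plan* is a sequence $\Pi=(W_0,W_1,\dots)$ of finite $n$-structures such that $|W_t|\ge t$, and $W_t$ and $W_{t+1}$ agree on their first $t$ points. It has a limit $W_\infty$ of order type $\omega$.

Let $Z$ be an $n$-structure with an initial segment $C$. We call $(Z,C)$ an *$(s,r)$-model* of $\Pi$ if some $n$-structure $\hat W$, having $W_\infty$ as an initial segment, satisfies

(M1) $\hat W\equiv_rW_t$ over $t$, for all $t\ge s$;

(M2) $(\hat W,W_\infty)\equiv_r(Z,C)$ over $s$.

By (M1), $W_{t+1}\equiv_rW_t$ over $t$ for all $t\ge s$. By (M2), $W_\infty$ and $C$ satisfy the same sentences of quantifier rank at most $r$.

For $Y\subseteq\mathbb N$, let $w_Y$ be the word with 1's exactly at the positions $2^j$, $j\in Y$. Let $\Pi_0(Y)$ be the plan in which $W_t$ consists of the first $2t$ letters of $w_Y$ followed by $(0^t1)^t0^t$. Its limit is $w_Y$.

LEMMA 13. Let $s=2^r+1$, and let $Y$ have type $(\eta,c)$ with $|\eta|=s$. Then $W_0,\dots,W_s$ depend only on $\eta$. The plan $\Pi_0(Y)$ has an $(s,r)$-model that depends only on $r,\eta,c$, and its theory is decidable uniformly in these.

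*Proof:* The first claim is clear. Let $N=2^r$. We use the standard facts that $\equiv_r$ is preserved by ordered sums, and that $u^j\equiv_ru^N\equiv_ru^\omega u^{\omega^*}$ for $j\ge N$ (see [17]). Put
$$\hat W=w_Y\,0^{\omega^*}(10^N)^N\ \text{ if } c<\infty,\qquad \hat W=w_Y\,(10^N)^{\omega^*}\ \text{ if }c=\infty .$$
Let $t\ge s$. Both $W_t-t$ and $\hat W-t$ have at least $N$ ones, and each 1 is followed by at least $N$ zeros. Their initial runs of zeros are equal, or else both have length at least $N$. So both words are $\equiv_r$ to $0^p(10^N)^N$ for the same $p$. This is (M1).

Let $u$ be the first $2^s$ letters of $w_Y$. It depends only on $\eta$, and it ends with $N$ zeros that lie beyond the first $s$ points. Let $C=u(10^N)^c0^\omega$ if $c<\infty$, and $C=u(10^N)^\omega$ otherwise. Obtain $Z$ from $\hat W$ by putting $C$ in place of $w_Y$. Only the lengths of long runs of zeros have changed, so (M2) holds. Finally, $(Z,C)$ is effectively interpretable in Presburger arithmetic. ☒

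A *history* is an infinite sequence of pushes and pops on a stack $(W_0,\dots,W_d)$ of $n$-structures. The stack starts as $(W_0)$, the entry $W_0$ is never popped, and the stack is always an initial part of a plan. The history *converges to* $\Pi$ if each position is popped only finitely often and the final entries form $\Pi$. It is *$(s,r)$-admissible* if it begins with $s$ pushes that are never undone, and every later push of $W_{d+1}$ satisfies $W_{d+1}\equiv_rW_d$ over $d$.

The following construction turns a history into a plan $\Pi'$ of $(n+1)$-structures.

*Begin construction.* We maintain a finite forest $V$, of which an initial segment is *committed*. When the stack is $(W_0,\dots,W_d)$, there is a committed path $x_0,\dots,x_{d-1}$ that carries the first $d$ points of $W_d$. The uncommitted nodes form blocks $R_d,\dots,R_0$, in this order, and $R_t$ has stem $x_0,\dots,x_{t-1}$. Initially $d=0$ and $V=R_0$ is empty.

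*Push $W_{d+1}$.* Replace $R_d$ by $G_{d+1}(W_{d+1}-d)$. By (1) this block is
$$G_d(W_{d+1}-d)\cdot x_d[G_{d+1}(W_{d+1}-(d+1))]\cdot G_d(W_{d+1}-d),$$
which defines the node $x_d$. Commit all nodes up to and including $x_d$. The proper descendants of $x_d$ become $R_{d+1}$, and the last factor becomes $R_d$.

*Pop $W_d$.* Commit $R_d$.

Let $W_0'$ be empty, and let $W'_u$ be the value of $V$ when its $u$th node is committed. Put $\Pi'=(W_0',W_1',\dots)$.

*End construction.*

At all times $R_t=G_t(W-t)$, where $W$ is the current $W_t$ or a structure that was pushed directly on top of it.

Suppose the history converges to $\Pi$. The final nodes $x_0,x_1,\dots$ form a branch of $W'_\infty$ that carries a copy of $W_\infty$. This branch is defined in $W'_\infty$ by
$$\forall y\,(x\le_0y\Rightarrow x\le_1y).\tag{2}$$
Indeed, every node committed after a final $x_t$ is a descendant of it. Any other node is followed by final nodes that are not its descendants.

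LEMMA 14. Let $r\ge1$ and $s\ge2r$. Suppose an $(s,r^+)$-admissible history converges to $\Pi$, and $(Z,C)$ is an $(s,r^+)$-model of $\Pi$. Then $\Pi'$ has an $(s',r)$-model $(Z',C')$ with $s'\ge s$. The number $s'$ and the structures $W'_0,\dots,W'_{s'}$ are computable from $W_0,\dots,W_s$. The model depends only on these, $r$ and $(Z,C)$, and it is effectively interpretable in $(Z,C)$.

*Proof:* Let $s'$ be the number of nodes committed by the first $s$ pushes. A later push occurs at a depth $d\ge s\ge2r$. It replaces $G_d(W-d)$ by $G_{d+1}(W_{d+1}-d)$, where $W\equiv_{r^+}W_d\equiv_{r^+}W_{d+1}$ over $d$. By Lemma 12(i):

(∗) every later push replaces a block by one that is $\equiv_r$ to it over its stem.

In particular, $W'_{u+1}\equiv_rW'_u$ over $u$ for all $u\ge s'$.

From now on $W_t$, $x_t$ and $R_t=G_t(W_{t+1}-t)$ denote final values. Let $\Lambda_t$ be the block formed by the subtrees of the left siblings of $x_t$. For $t\ge s$, let $V_t$ be the forest just after the final $x_{t-1}$ is created. It consists of the $x_u,\Lambda_u,R_u$ for $u<t$, together with the block $G_t(W_t-t)$ above $x_{t-1}$.

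Let $\hat W$ witness (M1) and (M2) for $\Pi$. We claim that for $t\ge s$, over the stem,
$$\Lambda_t\ \equiv_r\ G_{2r}(\hat W-t)\ \equiv_r\ R_t .\tag{3}$$
For $R_t$ this follows from (M1) and Lemma 12(i). Just before the final $x_t$ is created, the proper descendants of $x_{t-1}$ form a block $E\cdot G_t(W-t)$, where $E$ is committed and $W\equiv_{r^+}W_t$ over $t$. By (∗) this block is $\equiv_r$ to its initial value $G_t(W_t-t)$. Since $\Lambda_t=E\cdot G_t(W_{t+1}-t)$, Lemma 12(i) and replacement give (3).

Let $\hat W'$ consist of all the $x_t,\Lambda_t,R_t$, together with a block $G_{2r+1}(\hat W-W_\infty)$ whose stem is the whole branch $x_0,x_1,\dots$. It has $W'_\infty=\Lambda_0x_0\Lambda_1x_1\cdots$ as an initial segment.

Fix $t\ge s$, and replace $\Lambda_u$ and $R_u$ by $G_{2r}(\hat W-u)$ for all $u\ge t$. By (3) this preserves $\equiv_r$ over the untouched nodes. The result is exactly $V_t$ with its block above $x_{t-1}$ replaced by $G_{2r+1}(\hat W-t)$. By (M1) and Lemma 12(i), it is $\equiv_r$ to $V_t$ over the committed part of $V_t$. So (M1) holds for $\hat W'$ and $\Pi'$ at arbitrarily large indices. By (∗) it holds at all indices $\ge s'$.

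Now take $t=s$. Each $\Lambda_u$ lies inside $W'_\infty$, and each $R_u$ lies outside it. So the replacement respects this initial segment, which becomes the first $s'$ nodes together with $W_\infty^*$. Let $Z'$ be $V_s$ with its block above $x_{s-1}$ replaced by $G_{2r+1}(Z-s)$. Let $C'$ be the first $s'$ nodes together with $C^*$. Lemma 12(ii) gives (M2), and Lemma 12(iii) gives the interpretation. ☒

LEMMA 15. Suppose $\Pi$ has an $(s,r)$-model and is recursive in the jump of $B$. From an index for $\Pi$ and from $r,W_0,\dots,W_s$, one can find a $B$-recursive $(s,r)$-admissible history that converges to $\Pi$.

*Proof:* By the limit lemma there is a $B$-recursive approximation to the $W_t$. Begin by pushing $W_1,\dots,W_s$. At each later stage, pop if some entry above position $s$ disagrees with the current approximation. Otherwise push the approximation to the next entry, provided that this push is legal and admissible. The proviso is decidable.

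Suppose the entries up to position $t\ge s$ are correct and permanent, and the approximation has settled up to $t+1$. A wrong entry at $t+1$ is then popped after finitely many stages. The correct entry is admissible by (M1), so it is pushed if it is not already there, and it is never popped again. Convergence follows by induction. ☒

We next turn structures into functions. Iterating (2), let $\alpha_0(x)$ be true, and let $\alpha_{i+1}(x)$ be
$$\alpha_i(x)\wedge\forall y\,(\alpha_i(y)\wedge x\le_iy\Rightarrow x\le_{i+1}y).$$
Let $\beta_n$ be a prenex form of $\alpha_n(x)\wedge P(x)$. Let $U_n$ be the disjoint union of the corresponding set $U$ of Lemma 2 and $\mathbb N^2\times\{0,\dots,n\}$. Order $U_n$ by largest $\mathbb N$-coordinate, then by component, then lexicographically. This order has type $\omega$. Let $a$ be its isomorphism onto $D=\{2!,3!,4!,\dots\}$.

For an $n$-structure $W$ of type $\omega$, define $f_W$ as follows.

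- $f_W(0)=n$.
- $f_W$ displays $\beta_n$, as interpreted in $W$, along the restriction of $a$ to $U$.
- $f_W(a(x,y,i))=1$ if $i>0$ and $x\le_iy$, or if $i=0$ and $P(x)$.
- All other values are $0$.

Then $f_W$ and $W$ are computable from each other. The positive fixed points of $f_W$ are exactly the numbers $a(x)$ for $x\in\mathbb N^1$.

The next lemma is a known kind of collapse for sparse sets [3,18]. We include the short proof.

LEMMA 16. From $n$ and a sentence $\psi$ of $[+,<]$ one can compute a first order sentence $\psi'$ such that $f_W\models\psi$ iff $W\models\psi'$, for all $n$-structures $W$ of type $\omega$.

*Proof:* The function $f_W$ is described by $n$ and two relations on $D$, namely $f_W(d)=d'$ and $f_W(d)=1$. Unnest $\mathcal F$ and express it by these relations, using special variables that range over $D$. The ordinary variables then occur only in linear inequalities and congruences with integer coefficients.

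We eliminate the ordinary quantifiers from the inside out. Consider $\exists y\,\theta$, where $\theta$ quantifies only over $D$. Let $m\ge1$ be a common multiple of its moduli, and let $y$ be the least witness. If $y\ge m$, then $\theta$ fails at $y-m$. So some inequality $ky\le t$ of $\theta$, with $k\ne0$, has different truth values at $y$ and $y-m$ for some values in $D$ of the bound variables of $t$. For these values $ky=t+j$ with $|j|\le|k|m$.

Thus $\exists y\,\theta$ is equivalent to a finite disjunction. Its terms are $\theta(0),\dots,\theta(m-1)$, and statements that, for some values in $D$ of fresh copies of the bound variables of $t$, the number $(t+j)/k$ is natural and satisfies $\theta$. Clearing denominators restores the required form.

In the end all variables range over $D$. Ratios of consecutive elements of $D$ tend to infinity, and each modulus divides all large elements. So for each arithmetical atom we can compute a bound such that its truth depends only on the values of the variables below the bound and the order of the others. The sentence is therefore first order in $(D,<)$ with the two relations. Through $a$, this structure is interpretable in $W$. ☒

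THEOREM 17. Let $K\le_TX\le_m\emptyset^{(\omega)}$. There is a class $\mathcal S\subseteq\mathcal R$ such that, for every first order language $L$ whose symbols are definable in Presburger arithmetic and every $A$,
$$\mathcal S\in QEX[L;A]\iff X\le_TA .$$

*Proof:* By Lemma 3 it suffices to give a $([\,],[+,<])$-encoding of $X$.

(a) Let $\Pi_{i+1}(Y)$ be the plan constructed from the history that pushes the terms of $\Pi_i(Y)$ in order and never pops. Let $\Theta_n(Y)=f_W$, where $W$ is the limit of $\Pi_n(Y)$. By (2), $\alpha_n$ defines a copy of $w_Y$ in $W$. So $\Theta_n$ is one-one, and hence a coder.

(b) The formula $\beta_n$ has exactly $|Y|$ solutions in $W$. Let $\chi_{n,k}$ say that at least $k$ positive fixed points of $\mathcal F$ satisfy $\beta_n^*$, and apply Lemma 2.

(c) Given $n$ and $\Psi$, let $r_n\ge1$ bound the quantifier ranks of the sentences $\psi'$ for $\psi\in\Psi$. Put $r_i=r_{i+1}^+$ for $i<n$, and $\ell=s_0=2^{r_0}+1$. Let $Y$ have type $(\eta,c)$ with $|\eta|=\ell$.

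Apply Lemma 13, and then Lemma 14 $n$ times. The histories are admissible by (M1), and $s_i\ge s_0\ge2r_{i+1}$ at each step. We obtain $(s_i,r_i)$-models $(Z_i,C_i)$ of $\Pi_i(Y)$. For fixed $n$ and $\Psi$ they depend only on $(\eta,c)$, and their theories are uniformly decidable. The number $s_i$ and the first $s_i+1$ terms of $\Pi_i(Y)$ are computable from $\eta$. Let $v_{\eta,c}(\psi)$ be the truth value of $\psi'$ in $C_n$. It is correct by (M2) and Lemma 16.

(d) The reduction of $X$ to $\emptyset^{(\omega)}$ gives a recursive $n=n(x)$ such that $X(x)$ is computed from $\emptyset^{(n)}$, uniformly in $x$. Given $\Psi,\eta,c_0,c_1$, put $c=c_{X(x)}$. Let $Y=\eta1^c0^\omega$, or $Y=\eta1^\omega$ if $c=\infty$. We have an index for $Y$ relative to $\emptyset^{(n)}$.

We construct plans $\tilde\Pi_0,\dots,\tilde\Pi_n$ such that $\tilde\Pi_i$

- is recursive in $\emptyset^{(n-i)}$, with a known index;
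- has the same first $s_i+1$ terms as $\Pi_i(Y)$;
- has $(Z_i,C_i)$ as an $(s_i,r_i)$-model.

Take $\tilde\Pi_0=\Pi_0(Y)$. Given $\tilde\Pi_i$ with $i<n$, Lemma 15 supplies an $(s_i,r_i)$-admissible history, recursive in $\emptyset^{(n-i-1)}$, that converges to it. Let $\tilde\Pi_{i+1}$ be the plan constructed from that history. The initial terms and the model in Lemma 14 do not depend on the choice of history, so the three properties persist.

The limit $\tilde W$ of $\tilde\Pi_n$ is recursive, and we have a program for $h=f_{\tilde W}$. The assignment $v_{\eta,c}$ is correct for $h$ by (M2) and Lemma 16. By (2), $\alpha_n$ defines a copy of $w_Y$ in $\tilde W$. Hence $h\models\chi_{n,k}$ iff $\|\eta\|+c\ge k$. For the same reason, $h=\Theta_n(Y')$ is possible only for $Y'=Y$, and when $c=\infty$ the set $Y$ contains odd numbers. ☒

COROLLARY 18. Let $L$ be as in Theorem 17.

i. $A$ is sufficient for $L$ iff $\emptyset^{(\omega)}\le_TA$.

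ii. If $A$ is arithmetical and $K\le_TA$, then $QEX[L;A]\subseteq QEX[L;B]$ iff $A\le_TB$.

*Proof:* Given a program for $f$, every question about $f$ is a sentence of arithmetic, so $\emptyset^{(\omega)}$ is sufficient. The remaining nontrivial implications are Theorem 17 with $X=\emptyset^{(\omega)}$ and with $X=A$. ☒

Figure 1 collects the results on sufficient teachers.

| Language | Targets | $A$ is sufficient iff |
|---|---|---|
| $[+,\times]$ | functions | $\emptyset''\le_TA'$ (for arithmetical $A$) |
| $[S,<]$, $[2^{\rm nd},S,<]$ | sets | $\emptyset''\le_TA$ |
| $[\,]$, $[S,<]$, $[+,<]$ | functions | $\emptyset^{(\omega)}\le_TA$ |

Figure 1 Summary of sufficient teachers

## VIII. Conclusions

Questions enlarge what can be learned in the limit only by lending the learner the teacher's oracle. The language determines how efficiently that oracle is used. With plus and times the learner can ask directly for the facts it needs, and nothing above $K$ is of further use. In the Presburger languages, each arithmetical degree above $K$ gives a different collection of teachable classes.

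Several problems remain. We have not determined the sufficient teachers for $[+,<]$ on sets, or for $[2^{\rm nd},S,<]$ on functions. For $[+,\times]$, highness is necessary and computing a high arithmetical set is enough, but we do not know the exact condition for arbitrary oracles. Finally, Theorem 17 assumes $K\le_TX$, and Theorem 6 shows that some assumption is needed. Which degrees not above $K$ occur as the least teacher of a class?

## References

1. Adleman, L. and Blum, M. Inductive inference and unsolvability. *Journal of Symbolic Logic 56* (1991), 891–900.
2. Angluin, D. Learning regular sets from queries and counterexamples. *Information and Computation 75* (1987), 87–106.
3. Belegradek, O., Stolboushkin, A., and Taitslin, M. Extended order-generic queries. *Annals of Pure and Applied Logic 97* (1999), 85–125.
4. Beros, A. and de la Higuera, C. Teachers, learners and oracles. arXiv:1504.03623.
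5. Blum, L. and Blum, M. Toward a mathematical theory of inductive inference. *Information and Control 28* (1975), 125–155.
6. Brattka, V. On the complexity of computing Gödel numbers. arXiv:2302.04213.
7. Büchi, J. R. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962.
8. Fortnow, L., Gasarch, W., Jain, S., Kinber, E., Kummer, M., Kurtz, S., Pleszkoch, M., Slaman, T., Solovay, R., and Stephan, F. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic 66* (1994), 231–276.
9. Gasarch, W. and Hird, G. Automata techniques for query inference machines. *Annals of Pure and Applied Logic 117* (2002).
10. Gasarch, W. and Pleszkoch, M. Learning via queries to an oracle. In *Proceedings of the Second Workshop on Computational Learning Theory*, 1989.
11. Gasarch, W., Pleszkoch, M., and Solovay, R. Learning via queries in $[+,<]$. *Journal of Symbolic Logic 57* (1992), 53–81.
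12. Gasarch, W. and Smith, C. Learning via queries. *Journal of the ACM 39* (1992), 649–674.
13. Hoyrup, M. and Rojas, C. On the information carried by programs about the objects they compute. *Theory of Computing Systems 61* (2017), 1214–1236.
14. Kuske, D., Liu, J., and Moskvina, A. Infinite and bi-infinite words with decidable monadic theories. *Logical Methods in Computer Science 14* (2018).
15. McNaughton, R. Testing and generating infinite sequences by a finite automaton. *Information and Control 9* (1966), 521–530.
16. Montalbán, A. Priority arguments via true stages. *Journal of Symbolic Logic 79* (2014), 1315–1335.
17. Rosenstein, J. *Linear Orderings.* Academic Press, New York, 1982.
18. Semenov, A. On certain extensions of the arithmetic of addition of natural numbers. *Mathematics of the USSR–Izvestiya 15* (1980), 401–418.
19. Slaman, T. and Solovay, R. When oracles do not help. In *Proceedings of the Fourth Workshop on Computational Learning Theory*, 1991.
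20. Soare, R. I. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, 1987.
21. Stephan, F. Learning via queries and oracles. *Annals of Pure and Applied Logic 94* (1998), 273–296.
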